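\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Datalog}{Datalog$^\neg$}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\fact}{\mathtt{fact}}
\newcommand{\rul}{\mathtt{rule}}
\newcommand{\col}{\mathit{col}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\nt}{\mathit{not}~}
\newcommand{\IF}{~\mbox{:-}~}

\title{On Signings and Fixedpoint Alternation:\\
The Positive Hierarchy Is Strict on Unordered Finite Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On finite databases, nested least and greatest fixedpoints collapse to one least fixedpoint,
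and \Datalog{} under the well-founded semantics expresses them all.
We show that, on databases without a built-in order,
both facts fail once the database predicates must respect a signing.
The first theorem concerns derivations whose infinite branches must satisfy an $\omega$-regular condition.
To define derivability without negating a database predicate takes exactly as much alternation
as a deterministic parity automaton needs for that condition.
Hence the alternation hierarchy of positive fixedpoint logic is strict at every level on unordered finite databases,
even with unbounded arity, both quantifiers, and inequality.
The second theorem shows that the monotone queries computed under the well-founded semantics
by signed programs with first-order bodies form exactly the second level.
They are also the monotone queries whose certain answers on three-valued databases
can be computed by a program with first-order bodies, signed or not.
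The lower bounds come from a finite evaluation game that is played before the database is chosen.
\end{abstract}

\section{Introduction}

A signing splits the predicates of a logic program into two classes,
so that positive dependencies stay inside a class and negative dependencies cross between the classes.
The notion is due to \citet{Kunen89}, and \citet{Dung92} and \citet{Turner93} applied it to stable models.
\citet{Maher21} showed that a signing also limits the work needed under the well-founded semantics:
to find the true atoms of a predicate, it is enough to know one part, the true atoms or the false atoms, of each signed predicate.
His theorem allows an unsigned \emph{floor} of predicates at the bottom of the program.
If the floor is the database, then a signing costs no expressive power,
since the other predicates can be signed by keeping two copies of each \citep[cf.][]{DM91}.

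Here we ask what can be computed when the signing covers the database too,
so that only one part of any predicate is ever consulted.
Without this restriction the answer is classical.
\citet{Immerman86} proved that, on finite databases, any nesting of least and greatest fixedpoints
reduces to a single least fixedpoint; see \citet{Feng14} for a version with rules.
\citet{VG93} showed that \Datalog{} under the well-founded semantics expresses all these queries,
and \citet{FKL97} showed that the program can be chosen so that no atom is undefined.
Immerman's proof compares the stages of an induction,
and for that it reads both parts of the database, even when the original definition reads only one.

We prove that this cannot be avoided.
Throughout, databases are finite and have no built-in order.
Call a fixedpoint definition \emph{positive} if it negates no database predicate.
We show that every further alternation of least and greatest fixedpoints lets positive definitions express more queries.
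More precisely, we determine the exact level of every derivability query with an $\omega$-regular condition on branches
(Theorem~\ref{thm:index}).
We then show that, among monotone queries, signed programs with first-order bodies capture the first level under Fitting's semantics
and the second level under the well-founded semantics (Theorem~\ref{thm:capture}).
So infinitely many levels of queries depend on only one part of the database
and yet are beyond every signed program.

The closest earlier results are hierarchy theorems for monadic fixedpoints.
\citet{Niwinski86} proved one for fixedpoint terms over trees, and our queries are variants of his terms.
\citet{Lenzi96}, \citet{Bradfield98} and \citet{Arnold99} proved them for the modal $\mu$-calculus.
The theorem of \citet{Lange15} for the polyadic $\mu$-calculus bounds the arity as well as the alternation.
We place no bound on arity and use only finite databases, which is the setting of Immerman's collapse.
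\citet{AG87}, \citet{ACY95} and \citet{DK08} separated monotone queries from positive syntax, for first-order logic and for Datalog.
In particular, Dawar and Kreutzer found a fixedpoint query that is preserved by homomorphisms but is not expressible in Datalog.
Datalog lies inside our first level, and we obtain such a query outside each level.
\citet{LSS98} studied positive definitions over ordered databases.

Section~\ref{sec:prelim} fixes the languages and the queries.
Section~\ref{sec:game} introduces the game and derives the basic lower bound from it.
The two main theorems are in Section~\ref{sec:results}.
An appendix proves again the one fact about automata that we need.

\section{Preliminaries} \label{sec:prelim}

We use two languages: logic programs, and systems of fixedpoint equations.
Neither has function symbols or constants.

\subsection{Syntax and Structure of Programs and Systems}

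Let $\F$ be a finite set of \emph{database predicates}.
A \emph{database} $A$ consists of a finite nonempty domain and a relation for each predicate in $\F$.
A \emph{query} $Q$ maps each database to a relation on its domain.
It is \emph{monotone} if adding tuples to the relations of $A$ never removes a tuple from $Q(A)$.

A \emph{program} has one rule $q(\vec x) \IF \varphi_q$ for each of finitely many predicates $q \notin \F$.
The body $\varphi_q$ is built with $\wedge, \vee, \exists, \forall$ from atoms, negated atoms, equalities and inequalities,
and its free variables are among $\vec x$.
A \Datalog{} program is the special case obtained by collecting the clauses for $q$ into a disjunction.
A \emph{signing} maps all predicates, \emph{including those in} $\F$, to $\{+1,-1\}$, so that
$s(r) = s(q)$ if $r$ occurs unnegated in $\varphi_q$, and $s(r) = -s(q)$ if $r$ occurs negated in $\varphi_q$.
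If $s$ is a signing then so is $-s$.
A program is \emph{signed} if it has a signing.

A \emph{positive system} is a finite set of equations $X(\vec x) = \varphi_X$,
where $\varphi_X$ is like a body but has no negated atoms. Inequalities are allowed.
Each defined predicate $X$ has a \emph{priority} $\Omega(X) \in \mathbb{N}$, and one of them, $X_0$, is the \emph{output}.
An \emph{interval} is a nonempty set $I = [\iota,\kappa]$ of consecutive natural numbers,
and $I+1$ denotes $[\iota+1,\kappa+1]$.

A system is in \emph{normal form with $k$ variables} if every defined predicate has the arguments $\vec x = x_1, \ldots, x_k$
and every right-hand side is a \emph{test} (a database atom, an equality or an inequality) or has one of the forms
\[
Y(\vec x) \vee Z(\vec x), \qquad Y(\vec x) \wedge Z(\vec x), \qquad
\exists x_i\, Y(\vec x), \qquad \forall x_i\, Y(\vec x), \qquad Y(x_{i_1}, \ldots, x_{i_k}).
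\]

\subsection{Semantics of Programs and Systems}

The equations of equal priority form a \emph{block}.
On a database, the block of highest priority is solved by taking the least fixedpoint if that priority is odd,
and the greatest fixedpoint if it is even.
For each candidate value of this block, the lower blocks are solved recursively in the same way.
The value of $X_0$ is the query \emph{defined} by the system. It is monotone.
Every system can be put in normal form without new priorities:
name each subformula by a predicate of the lowest priority, and add dummy arguments.
For a unary query we then test an element $a$ by the tuple $(a,\ldots,a)$.

Let $\Sigma_n$ be the class of queries defined by positive systems whose priorities lie in an interval of $n$ numbers,
the largest of which is odd. Define $\Pi_n$ likewise, with the largest even.
These are the usual alternation classes of least fixedpoint logic, restricted to formulas that negate no database predicate.
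Adding $2$ to all priorities changes nothing, so $\Sigma_n \cup \Pi_n \subseteq \Sigma_{n+1} \cap \Pi_{n+1}$.
The \emph{dual} of a system exchanges $\wedge$ with $\vee$, $\exists$ with $\forall$, and $=$ with $\neq$, and adds $1$ to each priority.
From the complements of the database relations, it defines the complement of the original output.

The \emph{evaluation game} of a system in normal form on a database has positions $(X, \vec a)$, of priority $\Omega(X)$.
If $\varphi_X$ is a test, the play ends, and Verifier wins iff the test is true of $\vec a$.
Otherwise the play passes to a predicate in $\varphi_X$.
Verifier chooses the disjunct at $\vee$ and the new value of $a_i$ at $\exists x_i$.
Falsifier chooses at $\wedge$ and $\forall x_i$.
In the last form, the tuple becomes $(a_{i_1}, \ldots, a_{i_k})$.
Verifier wins an infinite play iff the largest priority occurring infinitely often is even.
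Any game with winning conditions of this kind is a \emph{parity game}.
A strategy is \emph{positional} if its moves depend only on the current position.

\begin{proposition}[\citealp{EJ91,Gradel07}] \label{prop:games}
A tuple $\vec a$ belongs to $X$ iff Verifier has a winning strategy from $(X,\vec a)$ in the evaluation game.
From each position of a finite parity game, one of the players has a positional winning strategy.
\end{proposition}

Programs can also be run on a \emph{partial database} $K$.
This gives each $r \in \F$ two disjoint relations over a finite nonempty domain,
the \emph{positive part} $r^+$ and the \emph{negative part} $r^-$.
A database is identified with the partial database in which each $r^-$ is the complement of $r^+$.
The positive parts of $K$ form a database $K^+$.
For monotone $Q$, the tuples in $Q(K^+)$ are the \emph{certain answers}:
they are the answers that hold however the unknown atoms of $K$ are settled.

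For a body $\varphi$, let $\varphi^t$ result from replacing each atom $q(\vec y)$ by $q^+(\vec y)$
and each $\nt q(\vec y)$ by $q^-(\vec y)$.
Let $\varphi^f$ be $(\neg\varphi)^t$, where the negation is first pushed down to the atoms.
Let $\varphi^u$ result from $\varphi^f$ by replacing each $q^-(\vec y)$ with $q \notin \F$ by $q^-(\vec y) \vee q^u(\vec y)$.
The semantics of \citet{Fitting85} is the solution of the equations $q^+ = \varphi_q^t$ and $q^- = \varphi_q^f$, all of priority $1$.
The \emph{well-founded semantics} is the solution of
\begin{equation} \label{eq:wf}
q^+ = \varphi_q^t, \quad q^- = q^u \quad \mbox{(priority 1)}, \qquad\qquad q^u = \varphi_q^u \quad \mbox{(priority 0)}.
\end{equation}
The inner block computes the greatest unfounded set.
So for \Datalog{} this is the definition of \citet{WF91}; first-order bodies were considered by \citet{VG93}.

A program \emph{computes} $Q$ if it has a predicate $p$ such that $p^+ = Q(A)$ on every database $A$.
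It \emph{computes the certain answers} of a monotone $Q$ if $p^+ = Q(K^+)$ on every partial database $K$.
The well-founded semantics is meant unless we say otherwise.

\subsection{Derivability Queries}

Let $\Lambda$ be a finite alphabet, and let $\F$ consist of a unary predicate $\fact$
and a ternary predicate $\rul_c$ for each $c \in \Lambda$.
A database then describes a propositional program, in which $\rul_c(x,y,z)$ is a clause $x \IF y, z$ with label $c$.
A \emph{derivation} of $a$ is a finite or infinite binary tree of elements, with $a$ at the root.
Each leaf satisfies $\fact$.
Each inner vertex $x$ has a label $c$ and two children $y, z$ such that $\rul_c(x,y,z)$.

For $L \subseteq \Lambda^\omega$, the query $\Der_L$ returns the elements that have a derivation
in which the labels along every infinite branch form a word in $L$.
Thus $L = \emptyset$ gives inductive derivability and $L = \Lambda^\omega$ gives coinductive derivability.
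Every $\Der_L$ is preserved by homomorphisms, and so is monotone.
For an interval $J$, let $\Par_J \subseteq J^\omega$ contain the words in which the largest letter occurring infinitely often is even.
We write $\Der_J$ for $\Der_{\Par_J}$.

An \emph{$I$-automaton} is a complete deterministic finite automaton whose states have priorities in $I$.
It accepts an infinite word if the priorities along its run form a word in $\Par_I$.
A language is \emph{$\omega$-regular} if it is recognized by an $I$-automaton for some $I$.
For example, $\Par_J$ is recognized by the $J$-automaton that remembers the last letter.

\begin{proposition} \label{prop:upper}
If an $I$-automaton recognizes $L$, then $\Der_L$ is defined by a positive system with priorities in $I$
that has only unary defined predicates and uses neither $\forall$ nor $\neq$.
\end{proposition}
\begin{proof}
Write $z\cdot c$ for the state reached from state $z$ on the letter $c$.
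For each state $z$ take the following equation, with the priority of $z$:
\[
X_z(x) = \fact(x) \vee \bigvee_{c \in \Lambda} \exists y\, \exists y'\,
\big( \rul_c(x,y,y') \wedge X_{z\cdot c}(y) \wedge X_{z\cdot c}(y') \big).
\]
The output is the predicate of the initial state.
A strategy for Verifier that never loses at a test amounts to a derivation, and Falsifier chooses a branch of it.
Along an infinite branch, the predicates $X_z$ trace the run of the automaton on its labels.
The claim now follows from Proposition~\ref{prop:games}.
\end{proof}

This bound need not be optimal for a query of this general shape.
If clauses had a single body atom, an infinite derivation would be an infinite path.
In a finite database such a path exists iff a cycle is reachable,
and a binary least fixedpoint can detect that.
A lower bound must rule out every use of finiteness of this kind.

\section{An evaluation game without a database} \label{sec:game}

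Fix a positive system $E$ in normal form with $k$ variables and priorities in $I = [\iota,\kappa]$.
Let $J = I+1$, and let the database predicates be those of $\Der_J$.
We construct a finite parity game $\G$ from $E$ alone.
Whichever player wins $\G$, the winning strategy will yield a database on which $E$ differs from $\Der_J$.

The database will be made of chains of elements, each acting as one clause with a long body.
The game tracks the ends of a few branches through these chains.
When Verifier looks at the end of a branch, the branch is extended into a chain that no variable points to.
The label of that chain is one more than the largest priority seen since the previous extension.
Adding one to the priorities is the diagonal step of \citet{Arnold99}.
Keeping away from the variables is familiar from pebble games \citep{KV95} and the entanglement game \citep{BGL07}.

Let $\ell = (2k+1)|J|$. The numbers $1, \ldots, \ell$ are called \emph{cells}.
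Give each cell $\gamma$ a \emph{colour} $\col(\gamma) \in J$, using each colour $2k+1$ times.
In place of database elements, the game uses three kinds of \emph{tokens},
where $1 \le \gamma, j \le \ell$ and $1 \le i \le k+1$:
\[
\mbox{\emph{nodes} } (\gamma,j), \qquad \mbox{\emph{wild} tokens } \top(\gamma,i), \qquad \mbox{\emph{blank} tokens } \bot(i).
\]
The tokens $(\gamma,j)$ and $\top(\gamma,i)$ \emph{mention} the cell $\gamma$.

A position of $\G$ is a tuple $(X, \vec t, \nxt, \reg)$, and its priority is $\Omega(X)$.
Here $X$ is a defined predicate of $E$ and $\vec t$ is a $k$-tuple of tokens.
A cell $\gamma$ is \emph{open} if some node $(\gamma,j)$ occurs in $\vec t$.
The function $\nxt$ maps the open cells to cells.
A cell is \emph{live} if it is open or is a value of $\nxt$.
The function $\reg$ maps the live cells to $I$; its values are called \emph{registers}.
The initial position has $X = X_0$, $t_1 = \cdots = t_k = (1,1)$, $\nxt(1) = 2$, and $\reg(1) = \reg(2) = \iota$.

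If $\varphi_X$ is not a test, a move consists of four steps.
\begin{enumerate}
\item Every register smaller than $\Omega(X)$ is raised to $\Omega(X)$.
\item The predicate and the tuple change as in the evaluation game, with these ranges for the quantifiers.
Falsifier may choose a token in $\vec t$ or a blank token.
Verifier may choose a token in $\vec t$, a wild token, or a node of a live cell.
\item If Verifier chose a node of a cell $\gamma$ that was not open, then $\gamma$ \emph{creates} a cell $\gamma'$.
This is the least cell of colour $\reg(\gamma)+1$ that was neither live nor mentioned in $\vec t$ at the start of the move.
We set $\nxt(\gamma) = \gamma'$ and $\reg(\gamma') = \iota$.
\item The function $\nxt$ is restricted to the cells now open, and then $\reg$ to the cells now live.
\end{enumerate}
The cell $\gamma'$ exists, because at most $2k$ cells are live or mentioned in $\vec t$.

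A node $(\gamma,j)$ in $\vec t$ is \emph{critical} if $j \le \nxt(\gamma)$.
Its \emph{successor} is $(\gamma,j+1)$ if $j < \nxt(\gamma)$, and is $(\nxt(\gamma),1)$ if $j = \nxt(\gamma)$.
The successor is always a node of a live cell, and if it occurs in $\vec t$ then it is critical too.
While a node stays in the tuple its cell stays open, so whether it is critical does not change.

If $\varphi_X$ is a test, the play ends, and Verifier wins iff the test is \emph{granted}, in the following sense.
\begin{itemize}
\item An equality or inequality is granted iff it is true of the tokens.
\item $\fact(t)$ is granted iff $t$ is neither blank nor critical.
\item $\rul_c(t,t',t'')$ is granted iff either $t$ is neither blank nor critical,
or $t$ is a critical node of a cell of colour $c$ and its successor is $t'$ or $t''$.
\end{itemize}

This completes the definition of $\G$. Let $N$ be its number of positions.
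By Proposition~\ref{prop:games}, one player has a positional winning strategy $\sigma$ from the initial position.
Let $e = 1$ if that player is Verifier, and $e = 0$ if it is Falsifier.
Thus $e$ is the parity of the priorities that favour the opponent of $\sigma$.

During a play we attach to each live cell $\gamma$ a \emph{history} $h(\gamma) \in J^*$, which is not part of the position.
Initially $h(1)$ is empty and $h(2) = \col(2)$.
When $\gamma$ creates $\gamma'$, we set $h(\gamma') = h(\gamma)\,\col(\gamma')$.
A cell keeps its history for as long as it stays live. Hence, for every open cell $\gamma$,
\begin{equation} \label{eq:hist}
h(\nxt(\gamma)) = h(\gamma)\,\col(\nxt(\gamma)).
\end{equation}
Call a word over $J$ \emph{bounded} if, for each $c \in J$ with $c \not\equiv e \pmod 2$,
every factor that has no letter larger than $c$ contains at most $N+1$ occurrences of $c$.

\begin{lemma} \label{lem:bounded}
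In a play that follows $\sigma$, every history is bounded.
\end{lemma}
\begin{proof}
Let the positions of the play be $v_1, v_2, \ldots$, so that move $n$ starts at $v_n$.
Regard the initial cell $2$ as created in move $0$.
The initial cell $1$ is open for as long as it stays live, so it creates nothing in that time.
Suppose a cell is created in move $n$, stays live, and creates a cell in move $n'$.
Then $n' > n$, and its register at that moment is the largest priority among $v_{n+1}, \ldots, v_{n'}$.
By induction, every nonempty history has the form $\col(2)\, c_1 \cdots c_r$, where, for some $0 = n_0 < n_1 < \cdots < n_r$,
\[
c_i = 1 + \max \{\, \Omega(v_n) \mid n_{i-1} < n \le n_i \,\}.
\]

Suppose that such a history is not bounded.
Then, for some $c \not\equiv e$, some factor $c_i \cdots c_j$ has no letter above $c$ and has more than $N$ occurrences of $c$.
The positions $v_n$ with $n_{i-1} < n \le n_j$ all have priority at most $c-1$,
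and for more than $N$ values of $n$ the priority is exactly $c-1$.
So a position of priority $c-1$ is repeated, and the play contains a cycle whose largest priority is $c-1$.
Since $\sigma$ is positional, the opponent can follow this cycle forever.
Since $c-1 \equiv e$, the opponent then wins, which is a contradiction.
\end{proof}

The bounded words are recognized by the counter automaton of \citet{BJW02}.
It has a counter with values $0, \ldots, N+1$ for each letter $c \not\equiv e$, and all counters start at $0$.
Reading a letter increments its counter, if it has one, and resets the counters of all smaller letters.
Let $W$ be the finite set of states, $w_0$ the initial state, and $\delta$ the transition function, which is undefined on overflow.
Then $\delta(w_0,h)$ is defined iff $h$ is bounded.

A \emph{type} is a triple $(w,\gamma,j)$ with $w \in W$ and $1 \le \gamma, j \le \ell$. Its colour is $\col(\gamma)$.
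It has up to two \emph{followers}:
\[
(w,\gamma,j+1) ~\mbox{ if } j < \ell, \qquad\qquad
(\delta(w,\col(j)),\, j,\, 1) ~\mbox{ if } \delta(w,\col(j)) \mbox{ is defined.}
\]
Let $u_0 = (w_0,1,1)$.
At any moment of a play that follows $\sigma$, Lemma~\ref{lem:bounded} lets us give each node of a live cell the type
\[
\tau(\gamma,j) = (\delta(w_0,h(\gamma)),\, \gamma,\, j).
\]
This does not change while $\gamma$ stays live. Initially $\tau(1,1) = u_0$.

\begin{lemma} \label{lem:types}
(a) On every infinite path of followers from $u_0$, the largest colour occurring infinitely often has parity $e$.

(b) In a play that follows $\sigma$, if $t$ is critical and $t'$ is its successor, then $\tau(t')$ is a follower of $\tau(t)$.
\end{lemma}
\begin{proof}
(a) A follower of the first kind has a larger last component, so the path takes infinitely many steps of the second kind.
Let $c_1, c_2, \ldots$ be the colours of the types that these steps reach.
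Every word $c_1 \cdots c_n$ is bounded, because $\delta$ is defined on it.
So the largest $c_i$ that occurs infinitely often has parity $e$.
Steps of the first kind do not change the colour.

(b) Let $t = (\gamma,j)$.
If $j < \nxt(\gamma)$, then $\tau(t')$ is the follower of the first kind.
If $j = \nxt(\gamma)$, then it is the follower of the second kind, by (\ref{eq:hist}).
\end{proof}

We can now turn $\sigma$ into a strategy on an actual database.

\begin{theorem} \label{thm:core}
No positive system with priorities in $I$ defines $\Der_{I+1}$ on all finite databases.
\end{theorem}
\begin{proof}
Let $E$, $\G$ and $\sigma$ be as above.
In each case below, the owner of $\sigma$ plays the evaluation game while keeping, on the side, a play of $\G$ that follows $\sigma$.
The two plays are always at the same predicate, and their tuples $\vec a$ and $\vec t$ satisfy
\begin{equation} \label{eq:pattern}
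a_i = a_j \quad \mbox{iff} \quad t_i = t_j.
\end{equation}
Moves that involve no quantifier are copied from one play to the other.
So is the choice of an entry of the current tuple at a quantifier.
If the plays are infinite, or end at an equality or inequality, then they have the same winner.
It remains to treat quantifier moves that choose something outside the current tuple, and tests of database atoms.

\medskip\noindent
Case 1: $\sigma$ belongs to Falsifier, so $e = 0$.

The domain of the database $A$ consists of the types, an element $\star$, and $k+1$ \emph{isolated} elements that occur in no relation.
The only fact is $\star$.
For each type $u$, of colour $c$, there is one tuple $\rul_c(u,u',u'')$,
where $u'$ and $u''$ are the two followers of $u$, with $\star$ in place of any that is missing.
Unfolding these tuples gives a derivation of $u_0$.
By Lemma~\ref{lem:types}(a), $u_0 \in \Der_J(A)$.

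We show that Falsifier wins from $(X_0, u_0, \ldots, u_0)$.
Besides (\ref{eq:pattern}), he maintains the following conditions, which hold initially.
\begin{itemize}
\item[(A1)] If $t_i$ is a node, then $a_i = \tau(t_i)$.
\item[(A2)] If $t_i$ is blank, then $a_i$ is isolated.
\item[(A3)] If $t_i$ is wild, then $a_i$ is not $\tau(t)$ for any node $t$ of a live cell.
Moreover, if $a_i$ is a type $(w,\gamma,j)$, then $t_i$ mentions $\gamma$.
\end{itemize}
When $\sigma$ chooses a blank token outside $\vec t$, he chooses an isolated element outside $\vec a$.
Suppose Verifier chooses an element $a$ outside $\vec a$.
If $a = \tau(t)$ for a node $t$ of a live cell, he records $t$ as her move in $\G$. By (A1), $t$ is outside $\vec t$.
Otherwise he records a wild token outside $\vec t$, which mentions $\gamma$ if $a$ is a type $(w,\gamma,j)$.
No cell is created in such a move.
In each case the new entry satisfies the conditions.
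Retained entries continue to satisfy (A1) and (A2).
They also satisfy (A3), because a cell becomes live only by being created,
and a cell mentioned in $\vec t$ is never created.

If the play of $\G$ ends, it ends at a test that is not granted.
So it suffices to show that every database atom true in $A$ is granted.
If $\fact(a_i)$ holds, then $a_i = \star$, so $t_i$ is wild by (A1) and (A2), and the atom is granted.
Suppose that $\rul_c(a_i,a_j,a_m)$ holds. By (A2), $t_i$ is not blank, so we may assume that it is critical.
Let $t'$ be its successor.
By (A1), $a_i = \tau(t_i)$, so the cell of $t_i$ has colour $c$.
By Lemma~\ref{lem:types}(b), one of $a_j$ and $a_m$ is $\tau(t')$.
The corresponding token is not blank, by (A2), and not wild, by (A3). By (A1), it is $t'$.
Hence the atom is granted.

Thus $E$ rejects $u_0$, although $u_0 \in \Der_J(A)$.

\medskip\noindent
Case 2: $\sigma$ belongs to Verifier, so $e = 1$.

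The domain of the database $B$ consists of $k+1$ copies of each type and $k+1$ copies of $\star$.
The facts are the copies of $\star$.
The atom $\rul_c(x,y,z)$ holds iff either $x$ is a copy of $\star$,
or $x$ is a copy of a type $u$ of colour $c$ and at least one of $y$ and $z$ is a copy of a follower of $u$.
Let $b$ be a copy of $u_0$.
In any derivation of $b$, a copy of a type is not a leaf, and it has a child that is a copy of a follower.
So the derivation has an infinite branch that traces a path of followers from $u_0$, and its labels are the colours on that path.
By Lemma~\ref{lem:types}(a), $b \notin \Der_J(B)$.

We show that Verifier wins from $(X_0, b, \ldots, b)$.
Besides (\ref{eq:pattern}), she maintains the following conditions, which hold initially.
\begin{itemize}
\item[(B1)] If $t_i$ is critical, then $a_i$ is a copy of $\tau(t_i)$.
\item[(B2)] If $t_i$ is neither blank nor critical, then $a_i$ is a copy of $\star$.
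\end{itemize}
When Falsifier chooses an element outside $\vec a$, she records a blank token outside $\vec t$.
When $\sigma$ chooses a token outside $\vec t$, she completes the move in $\G$
and then chooses an element outside $\vec a$ as (B1) or (B2) requires.
One exists, since there are $k+1$ copies.
The requirement on a retained entry does not change.

If the play of $\G$ ends, it ends at a granted test.
A granted database atom whose first token is neither blank nor critical is true in $B$, by (B2).
Any other granted database atom is $\rul_c(t,t',t'')$, where $t$ is critical, its cell has colour $c$, and its successor is $t'$ or $t''$.
That successor occurs in $\vec t$, so it is critical.
By (B1) and Lemma~\ref{lem:types}(b), the atom is true in $B$.

Thus $E$ accepts $b$, although $b \notin \Der_J(B)$.
\end{proof}

Positivity is used only at the tests.
The database $A$ satisfies at most the granted atoms and $B$ satisfies at least the granted atoms,
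so a negated database atom would break both simulations.

\section{Results} \label{sec:results}

Our first theorem says that Proposition~\ref{prop:upper} is optimal for every $\omega$-regular language.
It uses the following fact about automata, which is proved in the appendix.

\begin{lemma}[\citealp{Wagner79,NW98}] \label{lem:flower}
Let $L$ be $\omega$-regular, and suppose that no $I$-automaton recognizes $L$.
Then there are a finite word $u$ and nonempty finite words $v_c$, for $c \in I+1$, such that
for every $c_1 c_2 \cdots \in (I+1)^\omega$,
\[
u\, v_{c_1} v_{c_2} \cdots \in L \quad \mbox{iff} \quad c_1 c_2 \cdots \in \Par_{I+1}.
\]
\end{lemma}

\begin{theorem} \label{thm:index}
Let $L$ be an $\omega$-regular language and $I$ an interval.
Then $\Der_L$ is defined on unordered finite databases by a positive system with priorities in $I$
iff $L$ is recognized by an $I$-automaton.
\end{theorem}
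\begin{proof}
One direction is Proposition~\ref{prop:upper}.
For the other, suppose that a positive system $E$ with priorities in $I$ defines $\Der_L$, but that no $I$-automaton recognizes $L$.
Let $J = I+1$ and take $u$ and $v_c$ from Lemma~\ref{lem:flower}.

From a database $A$ for $\Der_J$, with domain $D$, we build a database $A'$ for $\Der_L$.
Its domain is $D \times T$, where $T$ is a fixed finite set of \emph{tags}.
The tags are the vertices of a labelled directed graph with a distinguished vertex $\circ$.
This graph has a path spelling $u$ from a tag $s_0$ to $\circ$.
For each $c \in J$, it has a path from $\circ$ to a tag $s_c$ that spells $v_c$ without its last letter.
The paths may be empty, and they meet only in $\circ$.
The relations of $A'$ consist of the following tuples.
\begin{itemize}
\item $\fact((x,\circ))$, whenever $\fact(x)$ holds in $A$.
\item The \emph{padding} tuple $\rul_d((x,s),(x,s'),(x,s'))$, for each $x \in D$ and each edge from $s$ to $s'$ with label $d$.
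\item $\rul_d((x,s_c),(y,\circ),(z,\circ))$, whenever $\rul_c(x,y,z)$ holds in $A$ and $d$ is the last letter of $v_c$.
\end{itemize}
A derivation of $x$ in $A$ becomes a derivation of $(x,s_0)$ in $A'$ when padding steps are inserted.
Conversely, a derivation of $(x,s_0)$ gives a derivation of $x$
if we keep only the left child at each padding step and then contract these steps.
In both directions, infinite branches labelled $c_1 c_2 \cdots$ correspond to branches labelled $u\, v_{c_1} v_{c_2} \cdots$.
Hence $x \in \Der_J(A)$ iff $(x,s_0) \in \Der_L(A')$.

We can simulate $E$ on $A'$ by a positive system on $A$.
Replace each defined predicate by one copy for each tuple of tags, with the same priority.
A quantifier over $D \times T$ becomes a finite disjunction or conjunction of quantifiers over $D$.
Once the tags are fixed, each test on $A'$ is a positive combination of tests on $A$.
The resulting system has priorities in $I$ and defines $\Der_J$, contrary to Theorem~\ref{thm:core}.
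\end{proof}

So, for these queries, higher arity, universal quantification and inequality together save no alternation.
In particular, the hierarchy is infinite.

\begin{corollary} \label{cor:strict}
On unordered finite databases, $\Sigma_n$ and $\Pi_n$ are incomparable for every $n \ge 1$,
and so each is properly contained in $\Sigma_{n+1} \cap \Pi_{n+1}$.
The separating queries are preserved by homomorphisms,
and are defined with unary predicates and without $\forall$ or $\neq$.
\end{corollary}
\begin{proof}
Let $I$ be $[0,n-1]$ or $[1,n]$.
By Proposition~\ref{prop:upper} and Theorem~\ref{thm:core}, $\Der_{I+1}$ can be defined with priorities in $I+1$, but not in $I$.
The largest members of these two intervals have opposite parities.
\end{proof}

Our second theorem locates signed programs in this hierarchy.
Recall that programs may have first-order bodies, and that a signing covers the database predicates.

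\begin{theorem} \label{thm:capture}
For a monotone query $Q$, the following are equivalent.
\begin{itemize}
\item[(a)] $Q \in \Sigma_2$.
\item[(b)] Some signed program computes $Q$ under the well-founded semantics.
\item[(c)] Some program, signed or not, computes the certain answers of $Q$ under the well-founded semantics.
\end{itemize}
The same holds with $\Sigma_1$ and Fitting's semantics.
\end{theorem}
\begin{proof}
(c) implies (a).
Run the program on the partial databases that have empty negative parts.
That is, in (\ref{eq:wf}) replace $r^+$ by $r$ and $r^-$ by false, for each $r \in \F$.
The result is a positive system with priorities in $[0,1]$ that defines $Q$.

(b) implies (a).
Let $p$ be the answer predicate, and choose the signing so that $s(p) = +1$.
In (\ref{eq:wf}), $p^+$ depends only on the predicates $q^+$ with $s(q) = +1$, and on $q^-$ and $q^u$ with $s(q) = -1$.
This is the observation behind the second theorem of \citet{Maher21}.
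Delete the other equations.
What remains defines $Q$ positively from the database relations of sign $+1$ and the complements of those of sign $-1$.
So enlarging a relation of sign $-1$ cannot add an answer.
Since $Q$ is monotone, it does not depend on those relations at all, and we may take them to be empty.
Replacing their complements by true gives a positive system for $Q$ with priorities in $[0,1]$.

(a) implies (b) and (c).
Let $Q$ be defined by a block $\vec X = \alpha(\vec X,\vec Y)$ of priority $1$ and a block $\vec Y = \beta(\vec X,\vec Y)$ of priority $0$.
We may assume that the output is among $\vec X$.
Take new predicates $\vec Z$, one for each member of $\vec Y$, and form the program
\[
\vec X \IF \alpha(\vec X, \nt \vec Z), \qquad\qquad \vec Z \IF \neg\beta(\vec X, \nt \vec Z),
\]
with negations pushed down to the atoms.
It has a signing that gives $-1$ to $\vec Z$, and $+1$ to $\vec X$ and $\F$.
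On a partial database $K$, the equations of (\ref{eq:wf}) on which $\vec X^+$ depends read only $K^+$. They are
\[
\vec X^+ = \alpha(\vec X^+, \vec Z^-), \qquad \vec Z^- = \vec Z^u, \qquad \vec Z^u = \beta(\vec X^+, \vec Z^- \cup \vec Z^u).
\]
Over $K^+$, let $g(\vec X)$ be the greatest fixedpoint of $\beta(\vec X,\cdot)$,
and let $\vec X_*$ be the least fixedpoint of $\vec X \mapsto \alpha(\vec X, g(\vec X))$.
We must show that $\vec X^+ = \vec X_*$.

The inner solution $\vec Z^u$ always contains $g(\vec X^+)$.
So every fixedpoint of the outer block satisfies $\alpha(\vec X^+, g(\vec X^+)) \subseteq \vec X^+$,
and hence $\vec X_* \subseteq \vec X^+$.
Conversely, put $\vec X^+ = \vec X_*$ and $\vec Z^- = g(\vec X_*)$.
The inner solution $\vec Z^u$ then contains $\vec Z^-$, so it is a fixedpoint of $\beta(\vec X_*,\cdot)$, and so it equals $g(\vec X_*)$.
These values therefore form a fixedpoint of the outer block.
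Thus the least fixedpoint has $\vec X^+ = \vec X_*$, and the answer on $K$ is $Q(K^+)$.

For Fitting's semantics the three arguments are the same, with no block of priority $0$.
\end{proof}

First-order bodies are used only to pass from (a) to a program.
The negative statements below therefore apply, in particular, to \Datalog.

\begin{corollary} \label{cor:programs}
Consider unordered finite databases and the well-founded semantics.
\begin{itemize}
\item[(a)] For $\omega$-regular $L$, some signed program computes $\Der_L$
iff a $[0,1]$-automaton (a deterministic co-B\"uchi automaton) recognizes $L$.
The same condition determines whether any program computes the certain answers of $\Der_L$.
\item[(b)] No signed program computes $\Der_{[1,2]}$, and no program computes its certain answers.
\item[(c)] No signed program gives $\Der_{[1,3]}$ on all databases, either as the true atoms of a predicate or as its atoms that are not false.
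\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) combine Theorem~\ref{thm:capture} with Theorems~\ref{thm:index} and~\ref{thm:core}.
For (c), Theorem~\ref{thm:core} shows that $\Der_{[1,3]}$ cannot be defined with priorities in $[0,2]$,
so it is in neither $\Sigma_2$ nor $\Pi_2$.
By Theorem~\ref{thm:capture}, this excludes the true atoms.
Now suppose that the query is the complement of $p^-$, where $s(p) = +1$.
In (\ref{eq:wf}), $p^-$ reads only $r^-$ for the $r \in \F$ of sign $+1$, and only $r^+$ for those of sign $-1$.
The dual of these equations has priorities in $[1,2]$.
It defines the query from the relations of sign $+1$ and the complements of those of sign $-1$.
Removing the latter as in the proof of Theorem~\ref{thm:capture} puts the query in $\Pi_2$, a contradiction.
\end{proof}

As an application, consider the following metaprogram.
It has a signing that gives $-1$ to $\mathtt{fails}$ and $+1$ to all other predicates.
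\[
\begin{array}{lcl}
\mathtt{holds}(X) & \mbox{:-} & \fact(X). \\
\mathtt{holds}(X) & \mbox{:-} & \rul_1(X,Y,Z),~ \mathtt{holds}(Y),~ \mathtt{holds}(Z). \\
\mathtt{holds}(X) & \mbox{:-} & \rul_2(X,Y,Z),~ \nt \mathtt{fails}(Y),~ \nt \mathtt{fails}(Z). \\
\mathtt{fails}(X) & \mbox{:-} & \nt \mathtt{holds}(X).
\end{array}
\]
For a set $S$ of elements, let $f(S)$ be the least set that contains the facts, is closed under the clauses labelled $1$,
and contains the head of each clause labelled $2$ whose body lies in $S$.
By the alternating fixedpoint construction \citep{VG93}, $\mathtt{holds}(a)$ is not false iff $a$ is in the greatest fixedpoint of $f$.
By Proposition~\ref{prop:games}, that fixedpoint is $\Der_{[1,2]}$.
So the true atoms of $\mathtt{fails}$ are the complement of $\Der_{[1,2]}$.

By \citet{FKL97}, another \Datalog{} program has the same true atoms of $\mathtt{fails}$ on every database and leaves no atom undefined.
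No such program is signed.
If one were, adding $p(X) \IF \nt \mathtt{fails}(X)$ would give a signed program that computes $\Der_{[1,2]}$.
Thus undefined atoms can always be eliminated, but even for this four-clause program the signing must be given up to do so.

The absence of an order matters in all the lower bounds.
With a built-in linear order, the stages of a greatest fixedpoint can be counted by tuples,
and the fixedpoint can then be replaced by a least one without negating the database.
We leave open the problem of finding the level of an arbitrary positive system with unary predicates.

\begin{thebibliography}{99}

\bibitem[Afrati et~al.(1995)]{ACY95}
Afrati, F., Cosmadakis, S., and Yannakakis, M. 1995.
On Datalog vs.\ polynomial time.
\emph{J. Comput. Syst. Sci.} 51, 177--196.

\bibitem[Ajtai and Gurevich(1987)]{AG87}
Ajtai, M. and Gurevich, Y. 1987.
Monotone versus positive.
\emph{J. ACM} 34, 1004--1015.

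\bibitem[Arnold(1999)]{Arnold99}
Arnold, A. 1999.
The $\mu$-calculus alternation-depth hierarchy is strict on binary trees.
\emph{RAIRO Theor. Inform. Appl.} 33, 329--339.

\bibitem[Bernet et~al.(2002)]{BJW02}
Bernet, J., Janin, D., and Walukiewicz, I. 2002.
Permissive strategies: from parity games to safety games.
\emph{RAIRO Theor. Inform. Appl.} 36, 261--275.

\bibitem[Berwanger et~al.(2007)]{BGL07}
Berwanger, D., Gr\"adel, E., and Lenzi, G. 2007.
The variable hierarchy of the $\mu$-calculus is strict.
\emph{Theory Comput. Syst.} 40, 437--466.

\bibitem[Bradfield(1998)]{Bradfield98}
Bradfield, J.~C. 1998.
The modal mu-calculus alternation hierarchy is strict.
\emph{Theor. Comput. Sci.} 195, 133--153.

\bibitem[Dawar and Kreutzer(2008)]{DK08}
Dawar, A. and Kreutzer, S. 2008.
On Datalog vs.\ LFP.
In \emph{Proc. ICALP}, LNCS 5126, 160--171.

\bibitem[Drabent and Martelli(1991)]{DM91}
Drabent, W. and Martelli, M. 1991.
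Strict completion of logic programs.
\emph{New Gener. Comput.} 9, 69--80.

\bibitem[Dung(1992)]{Dung92}
Dung, P.~M. 1992.
On the relations between stable and well-founded semantics of logic programs.
\emph{Theor. Comput. Sci.} 105, 7--25.

\bibitem[Emerson and Jutla(1991)]{EJ91}
Emerson, E.~A. and Jutla, C.~S. 1991.
Tree automata, mu-calculus and determinacy.
In \emph{Proc. FOCS}, 368--377.

\bibitem[Feng(2014)]{Feng14}
Feng, S. 2014.
The expressive power of revised Datalog on problems with closure properties.
arXiv:1403.6611.

\bibitem[Fitting(1985)]{Fitting85}
Fitting, M. 1985.
A Kripke-Kleene semantics for logic programs.
\emph{J. Log. Program.} 2, 295--312.

\bibitem[Flum et~al.(1997)]{FKL97}
Flum, J., Kubierschky, M., and Lud\"ascher, B. 1997.
Total and partial well-founded Datalog coincide.
In \emph{Proc. ICDT}, LNCS 1186, 113--124.

\bibitem[Gr\"adel(2007)]{Gradel07}
Gr\"adel, E. 2007.
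Finite model theory and descriptive complexity.
In \emph{Finite Model Theory and Its Applications}. Springer, 125--230.

\bibitem[Immerman(1986)]{Immerman86}
Immerman, N. 1986.
Relational queries computable in polynomial time.
\emph{Inf. Control} 68, 86--104.

\bibitem[Kolaitis and Vardi(1995)]{KV95}
Kolaitis, P.~G. and Vardi, M.~Y. 1995.
On the expressive power of Datalog: tools and a case study.
\emph{J. Comput. Syst. Sci.} 51, 110--134.

\bibitem[Kunen(1989)]{Kunen89}
Kunen, K. 1989.
Signed data dependencies in logic programs.
\emph{J. Log. Program.} 7, 231--245.

\bibitem[Lange(2015)]{Lange15}
Lange, M. 2015.
The arity hierarchy in the polyadic $\mu$-calculus.
In \emph{Proc. FICS}, EPTCS 191, 105--116.

\bibitem[Lautemann et~al.(1998)]{LSS98}
Lautemann, C., Schwentick, T., and Stewart, I.~A. 1998.
Positive versions of polynomial time.
\emph{Inf. Comput.} 147, 145--170.

\bibitem[Lenzi(1996)]{Lenzi96}
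Lenzi, G. 1996.
A hierarchy theorem for the $\mu$-calculus.
In \emph{Proc. ICALP}, LNCS 1099, 87--97.

\bibitem[Maher(2021)]{Maher21}
Maher, M.~J. 2021.
On signings and the well-founded semantics.
arXiv preprint, February 2021.

\bibitem[Niwi\'nski(1986)]{Niwinski86}
Niwi\'nski, D. 1986.
On fixed-point clones.
In \emph{Proc. ICALP}, LNCS 226, 464--473.

\bibitem[Niwi\'nski and Walukiewicz(1998)]{NW98}
Niwi\'nski, D. and Walukiewicz, I. 1998.
Relating hierarchies of word and tree automata.
In \emph{Proc. STACS}, LNCS 1373, 320--331.

\bibitem[Turner(1993)]{Turner93}
Turner, H. 1993.
A monotonicity theorem for extended logic programs.
In \emph{Proc. ICLP}, 567--585.

\bibitem[Van~Gelder(1993)]{VG93}
Van Gelder, A. 1993.
The alternating fixpoint of logic programs with negation.
\emph{J. Comput. Syst. Sci.} 47, 185--221.

\bibitem[Van~Gelder et~al.(1991)]{WF91}
Van Gelder, A., Ross, K.~A., and Schlipf, J.~S. 1991.
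The well-founded semantics for general logic programs.
\emph{J. ACM} 38, 620--650.

\bibitem[Wagner(1979)]{Wagner79}
Wagner, K. 1979.
On $\omega$-regular sets.
\emph{Inf. Control} 43, 123--177.

\end{thebibliography}

\appendix

\section{A re-proof}

Lemma~\ref{lem:flower} is a form of results of \citet{Wagner79} and \citet{NW98}.
Conventions about priorities vary, so we give a proof that matches ours.

\begin{proof}[Proof of Lemma~\ref{lem:flower}]
Let $I = [\iota,\kappa]$, and take a deterministic parity automaton for $L$ in which every state is reachable.
A \emph{loop} is the set of states visited by some nonempty closed walk.
Its \emph{parity} is the parity of its largest priority.
We claim that, for every $c \ge \iota$ and every set $S$ of states, at least one of the following holds.
\begin{enumerate}
\item The states of $S$ can be given new priorities in $[\iota,c]$ so that every loop inside $S$ keeps its parity.
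\item There are loops $C_{\iota+1} \subseteq \cdots \subseteq C_{c+1} \subseteq S$ such that each $C_d$ has the parity of $d$.
\end{enumerate}
We use induction on $c$. Call a loop inside $S$ \emph{wrong} if it has the parity of $c+1$.
For $c = \iota$, either there is a wrong loop, which gives 2, or we can give every state the priority $\iota$.

Let $c > \iota$.
A loop that is a union of wrong loops is wrong, so the maximal wrong loops are disjoint.
Apply the claim, with $c-1$, to each maximal wrong loop $C$.
If 2 holds for some $C$, extend its chain by $C_{c+1} = C$.
Otherwise, use the new priorities inside each $C$, and give priority $c$ to the remaining states of $S$.
Loops inside some $C$ keep their parity.
Any other loop $D$ inside $S$ is not wrong, so it has the parity of $c$.
It also contains one of the remaining states.
For if it did not, the wrong loops that meet $D$ would together form a wrong loop containing $D$.
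So $D$ keeps its parity too, and the claim is proved.

Apply the claim with $c = \kappa$ to the set of all states.
Alternative 1 would give an $I$-automaton for $L$, so 2 holds.
Choose a state $z \in C_{\iota+1}$ and a word $u$ that leads to $z$.
Let $v_d$ label a nonempty closed walk from $z$ that visits exactly $C_d$.
On $u\, v_{c_1} v_{c_2} \cdots$, the set of states visited infinitely often is $C_d$,
where $d$ is the largest index that occurs infinitely often.
So the word is accepted iff $d$ is even.
\end{proof}

\end{document}
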